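# How Much Noise Can Isotonic Smoothing Correct?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Punera and Ghosh repair the scores of a hierarchical classifier by fitting, in $L_1$, scores in which every parent should equal the maximum of its children. We ask how inaccurate the classifiers may be before this repair stops working. On a deep $b$-ary taxonomy with independent errors we prove that there is a sharp threshold. Below it, strict smoothing mislabels a class with probability exponentially small in the height of the class. Above it, all high classes are declared positive, whatever the document. The threshold is $(\lambda^*+o(1))/b^2$ with $0.207<\lambda^*<0.223$. Every positive penalty gives this same constant, which is more than twice that of classic isotonic regression. No choice of weights and penalties improves the order $1/b^2$, but the squared distance tolerates error rate $(1-o(1))/b$. After a constant shift of the leaf scores, the squared distance reaches the information-theoretic limit for every $b$.

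**Categories and Subject Descriptors:** G.3 [Probability and Statistics]

**General Terms:** Theory, Algorithms

**Keywords:** Hierarchical Classification, Regularized Isotonic Regression, Error Correction, Phase Transition

## 1. INTRODUCTION

The labels of a document in a taxonomy are redundant. A positive class has a positive parent and, if documents live at the leaves, a positive child. Punera and Ghosh [13] exploit this by replacing classifier scores with nearby consistent ones. They require each parent to score at least as much as its best child, and charge a penalty $\gamma$ per unit of excess. Their premise is that the many correct classifiers will overrule the few wrong ones. They prefer the $L_1$ distance on grounds of robustness, and their experiments attribute the gain in accuracy to the penalty.

Whether the premise holds depends on which of two situations prevails.

- **Isolated errors.** A false positive lies below several correct negatives. Raising all its ancestors is expensive, so it is erased.
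- **Accumulating errors.** Many false positives lie below a common ancestor and share the cost of raising it. Any surplus passes to the next ancestor, where it joins the surplus of other subtrees.

We show that the change from the first situation to the second is abrupt and comes early. Take a deep binary taxonomy whose classifiers are independently right 90% of the time. For every $\gamma$, the $L_1$ smoother almost always labels all the top classes positive. With the squared distance and a suitable decision threshold, it almost always labels them correctly.

OUR CONTRIBUTION.
Let every internal class have $b$ children, and let each classifier err with probability $p$.

1. There is a critical rate $p_c(b,\gamma)$ above which all high classes become positive (Theorem 2.5). At every rate below $p_c(b,\infty)$, a class of height $h$ is wrong with probability $e^{-\Omega(\min(h,\gamma))}$ (Theorem 2.8). The strict smoother therefore has no intermediate phase.
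2. Strict smoothing tolerates more noise than classic isotonic regression for every $b$. As $b\to\infty$, $b^2p_c(b,\gamma)$ has one and the same limit for all $\gamma>0$, and the gain over $\gamma=0$ exceeds a factor of $2.27$ (Section 2.3).
3. No choice of node weights and penalties corrects noise when $4b^2p(1-p)>1$ (Theorem 3.1).
4. Squared-distance smoothing with shifted leaves succeeds when $(1-2p)\ln\frac{1-p}{p}>\ln b$. It does so for all true labelings, with any number of labels, and the result extends to real scores (Theorem 3.4). Under the reverse inequality no method succeeds.

## 2. THE NOISE THRESHOLD OF REGULARIZED ISOTONIC REGRESSION

We first reduce smoothing to a random recursion. We then treat $\gamma=\infty$, and finally compare penalties.

NOTATION.
Let $T$ be the complete $b$-ary tree of height $H$, with $b\ge2$ and $n$ nodes. Node $v$ has height $h(v)$ and subtree $T_v$; leaves have height $0$. A *path* runs from the root to a leaf. A *bottom segment* of a path consists of its lowest $k\ge0$ nodes.

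A set of nodes is *closed* if it contains the ancestors of its members. A *dead end* of a closed set is a non-leaf member with no child in the set. A *labeling* is a closed set without dead ends, that is, a possibly empty union of paths. If $S$ is closed and $P$ is a path, then $P\setminus S$ is a bottom segment, and adding it to $S$ creates no dead end.

Positive constants $c,C$ may change from line to line, and never depend on $H$, on the node, or on the true labeling. We write $a^+=\max(a,0)$, and KL denotes Kullback–Leibler divergence.

### 2.1 Formulation

PROBLEM 2.1 (REGULARIZED TREE ISOTONIC REGRESSION [13]). *Given scores $x$, find $y:T\to[0,1]$, with no child exceeding its parent, that minimizes*
$$\sum_v w_v|x(v)-y(v)|+\sum_{v\text{ internal}}\gamma_v\Big(y(v)-\max_{u\in\mathrm{child}(v)}y(u)\Big).$$

Throughout Section 2 we take $w_v=1$ and $\gamma_v=\gamma\in[0,\infty]$. The *strict* case $\gamma=\infty$ forces each parent to equal its largest child.

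PROPERTY 2.2 (INDEPENDENT ERRORS). *There is a true labeling $\Lambda$. The scores are the indicator of $\Lambda$, with each bit flipped independently with probability $p\in(0,1/2)$.*

Put $q=1-p$ and $\xi_v=2x(v)-1$. The *gain* $g(S)$ of a closed set is $\sum_{v\in S}w_v\xi_v$ minus the penalties $\gamma_v$ of its dead ends. With $Y_s=\{v:y(v)>s\}$, the cost of $y$ is
$$\sum_v w_vx(v)-\int_0^1g(Y_s)\,ds.$$
Hence almost every level set of a minimizer is an *optimal set*, meaning a closed set of maximum gain. We call $v$ *wrong* if $y(v)\ne\mathbf 1_\Lambda(v)$ for some minimizer $y$. In that case some optimal set disagrees with $\Lambda$ at $v$.

Let $D_v$ be the largest gain of a nonempty closed subset of the tree $T_v$. Then
$$D_v=\xi_v+M_v,\qquad M_v=\max\Big\{-\gamma,\ \max_{\emptyset\ne A\subseteq\mathrm{child}(v)}\sum_{u\in A}D_u\Big\},\tag{1}$$
with $M_v=0$ at leaves. Note that $M_v^+=\sum_{u\in\mathrm{child}(v)}D_u^+$.

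Write $D_h,M_h$ for these variables at height $h$ when $\Lambda=\emptyset$, and set
$$\phi(z)=pz+q/z,\qquad W_h(z)=\mathbb Ez^{D_h},\qquad G_h(z)=\mathbb Ez^{D_h^+},\qquad e_h=\mathbb ED_h^+.$$
Bounding a maximum of powers by their sum gives, for $z>1$,
$$W_0=\phi,\qquad W_{h+1}\le\phi\,\big[(1+W_h)^b-1+z^{-\gamma}\big].\tag{2}$$
Define
$$p_c(b,\gamma)=\sup\{p:\ \sup\nolimits_h e_h<\infty\}.$$
It is nondecreasing in $\gamma$. If $W_h(z)$ is bounded in $h$ for some $z>1$, then $p\le p_c$.

The next lemma is known in substance [2, 12]. We include the short argument of Lyons [12].

LEMMA 2.3. *Let $\mathrm{KL}(\mu_1\|\mu_0)<\ln b$. Under $\mathbb P_0$ the scores are i.i.d. with law $\mu_0$. Under $\mathbb Q$ the scores on a uniformly random path have law $\mu_1$ instead. For every $\varepsilon>0$ there is $c>0$ such that every set $A$ of score vectors with $\mathbb Q(A)\ge\varepsilon$ has $\mathbb P_0(A)\ge c$.*

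PROOF. With $\ell=d\mu_1/d\mu_0$, the likelihood ratio is $L=b^{-H}\sum_P\prod_{v\in P}\ell(x(v))$. Under $\mathbb Q$, condition on the random path $v_0,\dots,v_H$, listed from the root, and on its scores. Grouping paths by their last node in common with it bounds the conditional mean of $L$ by
$$\sum_j b^{-j}\prod_{i\le j}\ell(x(v_i)).$$
By the strong law of large numbers, the corresponding infinite series converges almost surely. So there is $N$, independent of $H$, with $\mathbb Q(L>N)\le\varepsilon/2$. Then $\mathbb Q(A)\le\varepsilon/2+N\,\mathbb P_0(A)$. □

LEMMA 2.4. *For every $\gamma$ we have $p_c>0$ and $4b^2p_c(1-p_c)\le1$. For $\gamma=\infty$ we also have $4p_c(1-p_c)\ge(2^{1/b}-1)^2$.*

PROOF. Take $z=\sqrt{q/p}$, so that $\phi=2\sqrt{pq}$. If $b\phi\le1/e$, then (2) gives $bW_h\le1$ for all $h$. If $\gamma=\infty$ and $(1+\phi)^b\le2$, it gives $W_h\le\phi$. This proves both lower bounds.

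Suppose $4b^2pq>1$. For Bernoulli laws this says $\mathrm{KL}(\frac12\|p)<\ln b$, so $\mathrm{KL}(r\|p)<\ln b$ for some $r>\frac12$. A path with Bernoulli($r$) scores has gain at least $(r-\frac12)H$ with probability tending to one. Lemma 2.3 gives $e_H\ge cH$ for large $H$. □

THEOREM 2.5. *Fix $b$, $\gamma$ and $p$.*

*(a) If $p\le p_c(b,\gamma)$ and $\Lambda=\emptyset$, then with probability at least $c$ no node is wrong.*

*(b) If $p>p_c(b,\gamma)$, then for every $\Lambda$ and $v$, all minimizers have $y(v)=1$ with probability at least $1-C\exp(-c\,b^{h(v)})$.*

PROOF. From $(\xi+M)^+\ge M^+-\mathbf 1\{\xi=-1\}$ we get $e_{h+1}\ge be_h-q$. So either $e_h\le q/(b-1)$ for all $h$, or $e_h\ge cb^h$ for large $h$. Each $e_h$ is continuous and nondecreasing in $p$. Hence the first alternative holds exactly when $p\le p_c$.

(a) Fix $r\in(q,1)$. Markov's inequality gives $\Pr(D_h\le r/(b-1))\ge1-q/r$. The iterates of $a\mapsto ba^+-1$ from $r/(b-1)$ become negative after some number $k$ of steps. With probability at least $c$, all nodes at depth $k$ have $D\le r/(b-1)$ and all nodes above them have score $0$. The root then has $D<0$, so only the empty set is optimal. If $H<k$, use the event that all scores are $0$.

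(b) The variable $D_h^+$ depends on at most $2b^h$ bits, each of which can change it by at most $2$. By the bounded differences inequality,
$$\Pr(D_h\le0)\le\exp\big(-e_h^2/(4b^h)\big)\le C\exp(-cb^h).$$
Since $D_v$ increases with the scores, the bound holds for every $\Lambda$. Summing it over heights shows that $v$ and all its ancestors have $D>0$ with the stated probability. If an optimal set missed one of these nodes, we could improve it by adding a maximizing subset of $T_u$, where $u$ is the highest one missed. □

### 2.2 The case $\gamma=\infty$

Theorem 2.5(a) leaves room for a range of $p$ in which the smoother neither floods the tree nor cleans it. We exclude this in two steps. First, a bounded mean forces a bounded exponential moment, all the way up to the point where (2) is neutral. Second, any decrease of $p$ turns that bound into exponential decay.

For $p\le p_c$ let $d=\sqrt{1-4b^2pq}$, and let $z_1=2bq/(1+d)$ be the smaller root of $b\phi(z)=1$. Then $\phi$ decreases on $[1,z_1]$, and
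$$b<z_1<2b,\qquad bpz_1=\tfrac{1-d}2,\qquad bq/z_1=\tfrac{1+d}2.$$

LEMMA 2.6. *If $\gamma=\infty$ and $p\le p_c$, then $G_h(z_1)\le1+8/b$ and $bW_h(z_1)\le e^8$ for all $h$.*

PROOF. Fix $z\in(b,z_1)$, so that $b\phi(z)>1$, and put $\theta=\ln z$. We first show that $G_h(z)$ is bounded, using a test function that bends slowly from exponential to linear growth. For $\eta>0$ define
$$\omega(0)=0,\qquad \omega'(k)=\min\{\theta,(\theta-\eta k)^+\},\qquad \Psi(k)=\theta\int_{-\infty}^ke^{\omega(s)}ds.$$
Since $\omega'$ is $\eta$-Lipschitz with values in $[0,\theta]$,
$$\mathbb Ee^{\omega(k+\xi)}\ge e^{-\eta}\phi(e^{\omega'(k)})\,e^{\omega(k)}\ge\alpha e^{\omega(k)},\qquad\text{where }\alpha=e^{-\eta}\phi(z).$$
Integration gives $\mathbb E\Psi(k+\xi)\ge\alpha\Psi(k)$. The function $\psi=(\Psi-1)^+$ is convex and vanishes on $(-\infty,0]$, so it is superadditive on $[0,\infty)$. Therefore
$$\mathbb E\psi(D_{h+1})\ge\alpha\,\mathbb E\psi(M_{h+1})-1\ge b\alpha\,\mathbb E\psi(D_h)-1.$$
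The sequence $\mathbb E\psi(D_h)$ is bounded, because $\psi$ grows linearly and $e_h$ is bounded. For small $\eta$ we have $b\alpha>1$, which forces $\mathbb E\psi(D_h)\le1/(b\alpha-1)$. Letting $\eta\to0$ gives $G_h(z)-1\le1/(b\phi(z)-1)$.

We now make the bound uniform. Put $U_h=b(G_h(z)-1)$. Keeping only the event $M_{h+1}>0$ gives
$$G_{h+1}-1=\mathbb E(z^{\xi+M_{h+1}}-1)^+\ge\phi\,(G_h^b-1)-\Pr(M_{h+1}>0).$$
Here $G_h^b-1\ge U_h+U_h^2/4$. As $D_h$ is an integer,
$$\Pr(M_{h+1}>0)\le b\Pr(D_h\ge1)\le U_h/(z-1)\le2U_h/b.$$
Thus $U_{h+1}\ge U_h(U_h/4-1)$, and boundedness forces $U_h\le8$. Let $z\uparrow z_1$, and use $W_0=\phi$ and $W_{h+1}\le\phi G_h^b$. □

LEMMA 2.7. *Let $\gamma=\infty$, $p<p'$, $z>1$ and $\rho=\sqrt{1+(z^2-1)(p'-p)/q}$. Then $1<\rho<z$ and, with the error rate shown as a subscript,*
$$\phi_p(z/\rho)=\phi_{p'}(z)/\rho,\qquad W_{h,p}(z/\rho)\le\rho^{-h-1}W_{h,p'}(z).$$

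PROOF. The bounds on $\rho$ and the identity follow by substitution. At rate $p$, choose a set $S$ attaining $D_h$. It contains $(|S|-D_h)/2$ zeros, and $|S|\ge h+1$ because it has no dead end. Turn each zero of the tree into a one independently with probability $(p'-p)/q$. The new scores have rate $p'$. Evaluating them on the old set $S$ shows that their optimum $D'_h$ satisfies
$$\mathbb E[z^{D'_h}\mid x]\ge z^{D_h}\rho^{|S|-D_h}\ge(z/\rho)^{D_h}\rho^{h+1}.\qquad\square$$

THEOREM 2.8. *Let $p<p_c(b,\infty)$. There are $c,C$, depending only on $b$ and $p$, such that for all $\gamma$, $\Lambda$ and $v$,*
$$\Pr(v\text{ is wrong})\le Ce^{-c\min(h(v),\gamma)}.$$
*If $\gamma=\infty$ and $\Lambda$ is a single path, then with probability at least $1-Ce^{-ch}$ all wrong nodes lie in the subtree of height $h$ that contains the true leaf.*

PROOF. Apply Lemma 2.6 at $p'=p_c(b,\infty)$, and then Lemma 2.7. We obtain $\zeta>1$ with $b\phi(\zeta)<1$ such that $W_h(\zeta)\to0$ for the strict recursion. Evaluate $\phi$ and $W_h$ at $\zeta$ from now on. Choose $r<1$ and $a>0$ with $\phi\,[(1+w)^b-1]\le rw$ on $[0,a]$, and choose $h_0$ with $W_{h_0}\le a$.

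The strict recursion has $M_h\ge-h$, so for $\gamma\ge h_0$ the variable $D_{h_0}$ does not depend on $\gamma$. If also $\phi\zeta^{-\gamma}\le(1-r)a$, then (2) keeps $W_h\le a$ for $h\ge h_0$ and gives
$$W_h\le ar^{h-h_0}+\phi\zeta^{-\gamma}/(1-r).\tag{3}$$
Smaller values of $h$ or $\gamma$ are covered by enlarging $C$.

For a path $P\subseteq\Lambda$, let $\sigma_k$ be the sum of $\xi$ over its lowest $k$ nodes, and let $R=-\min_{k\ge0}\sigma_k$. This walk has positive drift, with $\Pr(\sigma_k\le0)\le(2\sqrt{pq})^k$ and $\Pr(R\ge m)\le(p/q)^m$.

Suppose $v\in\Lambda$, and fix a path $P\subseteq\Lambda$ through $v$. If an optimal set misses $v$, adding $P$ cannot improve it, so $\sigma_k\le0$ for some $k>h(v)$. This has probability at most $Ce^{-ch(v)}$.

Suppose $v\notin\Lambda$. Let $u$ be the highest node outside $\Lambda$ among $v$ and its ancestors, and let $j=h(u)$. Then $T_u$ is disjoint from $\Lambda$. Fix a path $P\subseteq\Lambda$ through the parent of $u$; if $u$ is the root, take $P=\emptyset$ and $R=0$. An optimal set containing $v$ contains $u$. Deleting its part in $T_u$ and adding $P$ creates no dead end, and changes the gain by at least $-D_u-R$. Hence $D_u+R\ge0$. For every $m\ge0$,
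$$\Pr(D_u+R\ge0)\le\zeta^mW_j+(p/q)^m.$$
Take $m$ to be a small multiple of $\min(j,\gamma)$ and use (3).

For the last claim, sum these bounds over the nodes of the true path above height $h$ and over their children off the path. □

For a single-label document the raw scores contain about $pn$ errors. After strict smoothing, the number of errors is bounded in probability below $p_c$, and has expectation $\Theta(n)$ above it.

The dependence on $\gamma$ is of the right form. If $\Lambda=\emptyset$, a run of $\lfloor\min(H,\gamma)\rfloor+1$ ones descending from the root has positive gain. So the root is wrong with probability at least $p^{\min(H,\gamma)+1}$.

A single false path starts to acquire linear gain at $4b^2pq=1$. The next result shows that accumulating errors break the smoother strictly earlier.

THEOREM 2.9. *Let $B=(\frac b{b-1})^2(1+\frac8b)$. At $p=p_c(b,\infty)$ we have $4b^2pq\le1-(1+2B)^{-2}$.*

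PROOF. Fix $z\in(b,z_1)$ and put $\tau=b\phi(z)-1>0$. Let $f(k)=z_1^{k^+}-z^{k^+}$ and $\Delta_h=b\,\mathbb Ef(D_h)$. For integers $k\ge1$ we have $b\,\mathbb Ef(k+\xi)=f(k)-\tau z^k$. Writing $G=G_h(z)$ and $M=M_{h+1}$,
$$\mathbb Ef(M)=(G+\Delta_h/b)^b-G^b\ge\Delta_hG^{b-1}+\Delta_h^2/4.$$
By Lemma 2.6,
$$\mathbb E[z^M;M>0]\le\tfrac z{z-1}(G^b-1)\le\big(\tfrac b{b-1}\big)^2G\,(G^{b-1}-1)\le B(G^{b-1}-1).$$
Together these give
$$\Delta_{h+1}\ge\Delta_h+\Delta_h^2/4+(\Delta_h-\tau B)(G^{b-1}-1).$$
If $\Delta_0\ge\tau B$, then $\Delta_h\to\infty$, whereas Lemma 2.6 gives $\Delta_h\le8$. So $bp(z_1-z)=\Delta_0<\tau B$. Divide by $z_1-z$, let $z\uparrow z_1$, and multiply by $z_1$. The result is $(1-d)/2\le Bd$, which is the claim. □

### 2.3 The effect of the penalty

By (3), $p_c(b,\gamma)\to p_c(b,\infty)$ as $\gamma\to\infty$. To see what the penalty buys we need a baseline at $\gamma=0$. There $D_h^+$ is the outgoing flux of the parking process in which each false positive supplies two cars. Aldous, Contat, Curien and Hénard [1] proved that $p_c(2,0)=1/28$. For other $b$, an upper bound from the same kernel method is enough for us.

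LEMMA 2.10. *$p_c(b,0)<1/(11b(b-1))$. Moreover, $p_c(b,0)<p_c(b,\infty)$ for every $b$.*

PROOF. Take $\gamma=0$ and $p=p_c$. The variables $D_h^+$ increase stochastically and have bounded means, so they converge in law. The generating function $G$ of the limit satisfies
$$G=\phi G^b+q(1-1/z)G(0)^b\tag{4}$$
within its radius of convergence $z_*\ge1$. There $1\le G^{b-1}\le1/\phi$ for $z\ge1$, so $z_*$ and $G(z_*)$ are finite.

Put $N=b\phi G^{b-1}$. If $N(z_*)\ne1$, the implicit function theorem continues $G$ analytically past $z_*$, contradicting Pringsheim's theorem. Since $N(1)=b$, there is a first $z_0\in(1,z_*]$ with $N(z_0)=1$.

The operator $\mathcal Lf=z(z-1)f'-f$ annihilates $1-1/z$. Applied to (4) it gives
$$(1-N)\,\mathcal LG=\beta G^b,\qquad\beta(z)=pz(z+b-2)-q(z-b)/z.$$
On $(1,z_0)$ we have $N>1$ and $\mathcal LG\ge-G$, so $\beta G^b\le(N-1)G$. Hence $\beta(z_0)\le0$. With $z_0=bs$, this means that $s>1$ and
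$$\frac pq\le\frac{s-1}{b^2s^2(s+1-2/b)}\le\frac1{b(b-1)}\cdot\frac{s-1}{s^2(s+1)}.$$
The last fraction is largest at $s=(1+\sqrt5)/2$, where it is below $1/11$.

By Lemma 2.4 it remains to check that $4p_c(b,0)<(2^{1/b}-1)^2$. For $b\ge5$ this follows from $5/11<(\ln2)^2$. For $b=3,4$ substitute in the bound just proved, and for $b=2$ use the value $1/28$. □

We now let $b\to\infty$. For a Laurent series $F(s)$, let $F^{>}$ be its part with positive powers and $F^0$ its constant term. Given $\lambda>0$, define
$$\kappa(s)=\lambda s+1/s,\qquad F_0=\kappa,\qquad F_{h+1}=\kappa\cdot\big(e^{F_h^{>}}-e^{-F_h^0}\big).\tag{5}$$
These series have nonnegative coefficients and converge for $s\ne0$. For $\lambda\le\frac14$, let $s_\lambda=2/(1+\sqrt{1-4\lambda})$ be the smaller root of $\kappa=1$. Call $\lambda$ *tame* if $F_h(s_\lambda)$ is bounded in $h$, and let $\lambda^*$ be the supremum of the tame values.

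LEMMA 2.11. *Let $\gamma=\infty$, $b\to\infty$ and $b^2p\to\lambda$. For each $h$, $bW_h(bs)\to F_h(s)$ locally uniformly on $\mathbb C\setminus\{0\}$.*

PROOF. This is clear for $h=0$. Assume it for $h$. By Cauchy's formula the constant terms converge, and the parts with positive powers converge locally uniformly on $\mathbb C$. Evaluating the latter at $s=1/b$ gives $b\Pr(D_h>0)\to0$. Hence
$$b(G_h(bs)-1)\to F_h^{>}(s),\qquad b\Pr(D_h\ge0)\to F_h^0.$$
The integer $M_{h+1}$ is negative exactly when all children have $D<0$. So
$$\mathbb E(bs)^{M_{h+1}}=G_h(bs)^b-\Pr(D_h<0)^b+O(1/|bs|).$$
Multiplying by $b\phi(bs)\to\kappa(s)$ completes the induction. □

THEOREM 2.12. *For every fixed $\gamma\in(0,\infty]$, $\lim_{b\to\infty}b^2p_c(b,\gamma)=\lambda^*$. Moreover,*
$$\frac{\sqrt2-1}2\le\lambda^*\le\frac29.$$

PROOF. *Upper limit.* Let $\lambda=\limsup b^2p_c(b,\infty)$. Lemma 2.4 and Theorem 2.9 give $0<\lambda\le2/9$. Along a subsequence attaining this limit, $z_1/b\to s_\lambda$. Lemmas 2.6 and 2.11 give $F_h(s_\lambda)\le e^8$. So $\lambda$ is tame, and $\limsup b^2p_c(b,\gamma)\le\lambda^*$ for every $\gamma$.

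*Lower limit.* Let $\lambda'$ be tame and $0<\lambda<\lambda'$. Apply Lemma 2.7 with $p=\lambda/b^2$, $p'=\lambda'/b^2$ and $z=bs_{\lambda'}$. Then $\rho^2\to1+(\lambda'-\lambda)s_{\lambda'}^2>1$. Passing to the limit, we find $s>0$ at which recursion (5) for $\lambda$ has $\kappa(s)<1$ and $F_h(s)\to0$. Choose $a>0$ with $\kappa(s)(e^a-1)<a$, and then $h$ with $F_h(s)<a$.

A maximizing set either has no dead end or pays at least $\gamma$. Showing the penalty as a superscript, we get
$$W_h^{(\gamma)}(bs)\le W_h^{(\infty)}(bs)+(bs)^{-\gamma}\,W_h^{(0)}(bs).$$
For this fixed $h$, (2) shows that $bW_h^{(0)}(bs)$ stays bounded as $b\to\infty$. Hence $bW_h^{(\gamma)}(bs)\le a$ for large $b$. For large $b$ we also have $b\phi(bs)[e^a-1+(bs)^{-\gamma}]\le a$, so (2) preserves this bound at all greater heights. Thus $p_c(b,\gamma)\ge\lambda/b^2$. The limit therefore exists and equals $\lambda^*$, and it is at most $2/9$.

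*A tame value.* Take $\lambda=(\sqrt2-1)/2$, $s=s_\lambda$ and $d=\sqrt2-1$. Then $\lambda s=\frac{1-d}2$, $1/s=\frac{1+d}2$ and $1-d^2=2d$. Write $F_h=\sum_k\pi_ks^k$, and put
$$U=\sum_{k\ge1}\pi_ks^k,\qquad J=\sum_{k\ge1}k\pi_ks^k,\qquad V_h=\sum_{k\ge0}(k+d)\pi_ks^k=J+dU+d\pi_0.$$
Expand $e^{F_h^{>}}-e^{-\pi_0}=\sum_{k\ge0}m_ks^k$. After multiplication by $\kappa$, a term with $k\ge1$ contributes $km_ks^k$ to $V_{h+1}$, and the term $k=0$ contributes $dm_0$. So
$$V_{h+1}=Je^U+d(1-e^{-\pi_0}).$$
We have $V_0=d$. If $V_h\le d$, then $J\le d(1-U-\pi_0)$, and so $V_{h+1}\le d(1-U)e^U\le d$. Consequently $U\le1$ and $F_{h+1}(s)\le e$ for every $h$, and $\lambda$ is tame. □

With Lemma 2.10, this shows that on wide taxonomies any fixed positive penalty raises the threshold by a factor of more than $2.27$.

## 3. THE CHOICE OF DISTANCE

### 3.1 Tuning the $L_1$ smoother

Problem 2.1 allows a separate weight and penalty at every node. This freedom cannot remove the $1/b^2$ barrier, and the barrier is not caused by rounding scores to bits.

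THEOREM 3.1. *Let $p<1/2$ and $4b^2pq>1$. There is $c=c(b,p)>0$ such that the following hold for arbitrary penalties $\gamma_v$.*

*(a) Under Property 2.2 with $\Lambda=\emptyset$, and for any positive weights fixed in advance, all minimizers give the root the score $1$ with probability at least $c$.*

*(b) For unit weights and i.i.d. scores in $[0,1]$ with $\Pr(x(v)\ge t)=p$, all minimizers give the root a score of at least $t$ with probability at least $c$.*

PROOF. (a) Apply Lemma 2.3 with fair bits on the random path. The gain $\sum w_v\xi_v$ of that path is symmetric and vanishes with probability at most $\frac12$, so it is positive with probability at least $\frac14$. Hence, when $\Lambda=\emptyset$, some path has positive gain with probability at least $c$. Every optimal set then contains the root.

(b) Let $\xi_v=1$ if $x(v)\ge t$, and $\xi_v=-1$ otherwise. Apply Lemma 2.3 to these signs, with the bias $r>\frac12$ from the proof of Lemma 2.4. A walk with this bias stays positive with probability $2r-1$. So with probability at least $c$, some path $P$ has a positive sum on every nonempty bottom segment.

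Consider $\max(y,s\mathbf 1_P)$ as $s$ increases to $t$. The nodes that move form a bottom segment. The $L_1$ term therefore falls strictly whenever some node moves, and the penalty never rises. So no $y$ with root score below $t$ is optimal. □

### 3.2 Smoothing with the squared distance

At every level, the $L_1$ distance gives a high score and a low score equal votes. The squared distance gives a score $x$ the vote $x-s$ at level $s$. At high levels one zero outweighs many ones, which is what holds back accumulating errors.

We now allow independent scores in $[0,1]$, with law $\mu_1$ on $\Lambda$ and law $\mu_0$ elsewhere. Let $m$ be the mean of $\mu_1$, and set
$$I=\sup_{\theta>0}\big(\theta m-\ln\mathbb E_{\mu_0}e^{\theta x}\big).$$

PROBLEM 3.2 (SQUARED-DISTANCE SMOOTHING). *Given $K\ge0$, obtain $\tilde x$ from $x$ by subtracting $K$ at every leaf. Minimize $\sum_v(\tilde x(v)-y(v))^2$ over all $y:T\to[-K,1]$ in which each parent equals its largest child.*

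We say that this smoother *corrects the noise* if there is a number $t$ with the following property. For all $H$, $\Lambda$ and $v$, with probability at least $1-Ce^{-ch(v)}$, every minimizer has $y(v)>t$ if and only if $v\in\Lambda$.

Put $g_s(S)=\sum_{v\in S}(\tilde x(v)-s)$. Up to an additive constant, the cost of $y$ is $-2\int_{-K}^1g_s(Y_s)\,ds$. The gain now depends on the level, and the level sets must be nested, so they cannot be optimized separately. Let $\Gamma_u(s)$ be the maximum of $g_s$ over nonempty labelings of $T_u$. Write $\Gamma_h(s)$ when $u$ has height $h$ and $T_u$ is disjoint from $\Lambda$.

LEMMA 3.3. *If $0<t_0<m$ and $\Pr(\Gamma_h(t_0)>-ch)\le Ce^{-ch}$ for all $h$, then the smoother corrects the noise.*

PROOF. Choose $t_0<t<t_1<m$. For a path $P\subseteq\Lambda$, let $\sigma_k$ be the value of $g_{t_1}$ on its lowest $k$ nodes, and let $R=-\min_{k\ge0}\sigma_k$. By Hoeffding's inequality, $R$ has an exponential tail, and $\min_{k>h}\sigma_k\ge ch$ with probability at least $1-Ce^{-ch}$. Let $y$ be a minimizer.

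Suppose $v\in\Lambda$ and $y(v)\le t$. Fix a path $P\subseteq\Lambda$ through $v$. The competitor $\max(y,t_1\mathbf 1_P)$ is feasible. At each level $s<t_1$ it adds the bottom segment $P\setminus Y_s$, which has more than $h(v)$ nodes when $s\ge t$. The integrated gain increases by at least
$$(t_1-t)\min_{k>h(v)}\sigma_k-(K+1)R.$$
This is positive, contradicting optimality, except with probability $Ce^{-ch(v)}$.

Suppose $v\notin\Lambda$ and $y(v)>t$. Choose $u$, $j$ and $P$ as in the proof of Theorem 2.8; then $y(u)>t$. Cap $y$ at $t_0$ on $T_u$, and raise it to at least $y(u)$ on $P$. The new level sets are:

- $Y_s\cup P$ for $s<t_0$;
- $(Y_s\setminus T_u)\cup P$ for $t_0\le s<y(u)$;
- $Y_s$ for $s\ge y(u)$.

All of them are labelings, so the competitor is feasible. In the first range the gain changes by at least $-R$. In the second, $|Y_s\cap T_u|\ge j+1\ge|P\setminus Y_s|$, and therefore
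$$g_s(Y_s\cap T_u)\le\Gamma_u(t_0)-(s-t_0)(j+1),$$
$$g_s(P\setminus Y_s)\ge-R-(s-t_0)(j+1).$$
When $\Gamma_u(t_0)\le-cj$, the integrated gain thus increases by at least $(t-t_0)cj-(K+1)R$. This contradicts optimality except with probability $Ce^{-cj}$, and $j\ge h(v)$. □

THEOREM 3.4.

*(a) If $I>\ln b$, the smoother corrects the noise for every sufficiently large constant $K$. If $I>-\ln(2^{1/b}-1)$, it does so with $K=0$.*

*(b) Suppose $\ln(d\mu_1/d\mu_0)$ is an increasing affine function of the score. If $\mathrm{KL}(\mu_1\|\mu_0)>\ln b$, the smoother corrects the noise for large $K$. If $\mathrm{KL}(\mu_1\|\mu_0)<\ln b$, every method mislabels the root with probability at least $c$ for some $\Lambda$.*

*(c) Under Property 2.2, if $b$ is large and $bp\le1-3\sqrt{(\ln b)/b}$, the smoother corrects the noise with $K=0$.*

PROOF. (a) Choose $\theta>0$ and $t_0\in(0,m)$ with $\alpha=\mathbb E_{\mu_0}e^{\theta(x-t_0)}<1/b$. As in (2), $Z_h=\mathbb Ee^{\theta\Gamma_h(t_0)}$ satisfies
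$$Z_0=\alpha e^{-\theta K},\qquad Z_{h+1}\le\alpha[(1+Z_h)^b-1].$$
The map on the right is convex and increasing, fixes $0$, and has slope $b\alpha<1$ there. For large $K$ it sends $Z_0$ to a smaller number, so $Z_h$ decays geometrically. Under the stronger hypothesis we can arrange $(1+\alpha)^b<2$, and then $K=0$ suffices. Apply Markov's inequality and Lemma 3.3.

(b) Taking $\theta$ to be the slope of the affine function gives $I\ge\mathrm{KL}(\mu_1\|\mu_0)$, so (a) applies. For the converse, suppose a method labels the root positive with probability at least $\frac12$ whenever $\Lambda$ is a path. By Lemma 2.3, it does so with probability at least $c$ when $\Lambda=\emptyset$.

(c) Put $\varepsilon=3\sqrt{(\ln b)/b}$, $\tau=1-1/b$ and $\theta=2(\ln b)/\tau$. Note that $\tau<q=m$. Let $A_v$ be the maximum of $g_\tau$ over all closed subsets of $T_v$, so that
$$A_v=\Big(x(v)-\tau+\sum_{u\in\mathrm{child}(v)}A_u\Big)^+.$$
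For $\Lambda=\emptyset$ let $a_h=b(\mathbb Ee^{\theta A_h}-1)$, with $a_{-1}=0$. Condition on $x(v)$, and use $(e^{\theta(k-\tau)}-1)^+\le e^{-\theta\tau}(e^{\theta k}-1)$ for $k\ge0$. This gives
$$a_{h+1}\le(1-\varepsilon)(e^{\theta/b+a_h}-1)+b^{-1}(e^{a_h}-1).$$
Since $\theta/b=(\frac29+o(1))\varepsilon^2$, the right side at $a_h=\varepsilon$ equals $\varepsilon-(\frac5{18}+o(1))\varepsilon^2$. So for large $b$ we have $a_h\le\varepsilon$ for all $h$. For $t_0\in(\tau,q)$,
$$\Gamma_h(t_0)\le A_h-(t_0-\tau)(h+1).$$
Markov's inequality and Lemma 3.3 finish the proof. □

Part (b) covers Property 2.2, where $\mathrm{KL}=(1-2p)\ln(q/p)$. This is below $\ln b$ when $p\ge1/b$, so (c) is optimal to first order. Part (b) also covers any scores with a bounded log-likelihood ratio, once each score is replaced by that ratio rescaled to $[0,1]$.

The competitors in Lemma 3.3 use only $t_0$, $t_1$ and values of $y$. Hence Theorem 3.4 still holds when $y$ is restricted to a fixed finite grid containing $t_0$ and $t_1$. The dynamic program of [13], with squared errors in its table, solves that problem in $O(n)$ time.

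| $b$ | $L_1$, $\gamma=0$ | $L_1$, $\gamma=\infty$ | Squared, $K=0$ | Squared, large $K$ (optimal) |
|---|---|---|---|---|
| 2 | 3.57% [1] | 4.4–6.7% | ≥ 19% | ≈ 22% |
| 3 | < 1.6% | 1.7–2.9% | ≥ 13% | ≈ 16% |
| 10 | < 0.11% | 0.12–0.26% | ≥ 5% | ≈ 6.6% |

Table 1: Critical error rates, evaluated from Lemmas 2.4 and 2.10 and Theorem 3.4.

## 4. RELATED WORK

We know of no earlier analysis of how much noise Problem 2.1 corrects. Three lines of work are close to it.

CONSISTENT SCORES ON TREES.
The smoothing problem and its dynamic program are due to Punera and Ghosh [13]. Bi and Kwok [5] compute multi-label predictions that must reach the leaves. Benabbas et al. [4] replace the maximum over children by a sum, and estimation rates under sum constraints are studied in [6, 15]. Those constraint sets are convex, while the strict constraint is not. Splitting $L_1$ isotonic regression into binary problems is standard [14].

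PARKING AND RECURSIVE MODELS.
For $\gamma=0$, recursion (1) is the parking process, a relative of the recursions of Collet et al. [8] and Derrida and Retaux [9]. Goldschmidt and Przykucki [10] established its phase transition. Bahl, Barnet and Junge [3] proved that $1/(4e^2b^2)\le p_c(b,0)\le1/b^2$. Exact criteria appear in [1] for the binary tree and in [7] for geometric random trees. The dichotomy for the mean in Theorem 2.5 and our use of generating functions come from this literature, and Lemma 2.10 serves only as a baseline.

These works do not cover $\gamma>0$. A positive penalty lets deficits travel upward as well as surpluses, so the recursion is no longer monotone in the height. This is also what lets the error vanish at high classes, which never happens at $\gamma=0$. The coupling in Lemma 2.7 is the sprinkling device of percolation theory [11].

DETECTING A PATH IN NOISE.
Arias-Castro et al. [2] found the threshold for testing whether a tree contains one anomalous path, and attained it by scanning over paths. The converse in Theorem 3.4(b) is this known obstruction, which rests on martingale convergence for branching random walks [12]. Our addition is that a generic smoother reaches the same threshold while recovering the individual labels of an arbitrary union of paths. The smoother optimizes over a family that is doubly exponential in the height, and Theorem 2.9 shows that this larger family can change the threshold.

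## 5. CONCLUSION AND FUTURE WORK

On deep taxonomies, strict isotonic smoothing corrects independent errors up to a sharp threshold and amplifies them beyond it. The penalty improves the threshold by a constant factor. The distance determines its order, which is $1/b^2$ for $L_1$ and $1/b$ for squared error. The leaf shift that makes the latter optimal acts as a prior against additional labels, and so gives one answer to the question in [13] of how priors might enter smoothing.

We have no closed form for $p_c(b,\infty)$ or $\lambda^*$, and we do not know whether the error at the root vanishes exactly at $p_c(b,\infty)$. Irregular taxonomies and correlated errors are the natural next cases.
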